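# LOWER BOUNDS FOR NONSELF OPERATORS WITHOUT A SUNNY NONEXPANSIVE RETRACTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan's splitting algorithm treats nonself operators on a sunny nonexpansive retract of a uniformly convex and 2-uniformly smooth Banach space $B$. In this paper, the role of the retraction is determined for methods that evaluate the operators, and return their answer, only in the domain. On the powers $C^N\subset\ell_p^N(B)$ of a closed convex set $C$, $2\le p<\infty$, the number of evaluations needed for a fixed small relative residual is bounded in $N$ if $C$ is such a retract, and is at least exponential in $N$ otherwise. For nonself contractions with a fixed point, the optimal error bound independent of $N$ is found exactly. As an application, the contraction constant above which the problem becomes exponentially hard on the unit ball of $\ell_p^d$, $1<p<\infty$, $p\ne2$, is computed.

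## 1. INTRODUCTION

In what follows, $B$ is a real reflexive Banach space and $C$ is a closed convex subset of $B$ with at least two points. A mapping $P:B\to C$ is called

(1) a retraction if $Px=x$ for all $x\in C$;

(2) sunny if $P(Px+t(x-Px))=Px$ for all $x\in B$ and $t\ge0$;

(3) nonexpansive if $\|Px-Py\|\le\|x-y\|$ for all $x,y\in B$.

If some mapping has all three properties, then $C$ is a *sunny nonexpansive retract* of $B$. Every closed convex subset of a Hilbert space is one. Elsewhere the condition is restrictive: in a smooth space of dimension at least three, the unit ball satisfies it only if the space is a Hilbert space [1].

A mapping $T:C\to B$ is a $k$-contraction, $0<k<1$, if $\|Tx-Ty\|\le k\|x-y\|$ on $C$. When $B$ is smooth, $j$ denotes the normalized duality mapping. A mapping $S:C\to B$ is $\alpha$-inverse-strongly accretive, $\alpha>0$, if
$$\langle Sx-Sy,j(x-y)\rangle\ge\alpha\|Sx-Sy\|^2,\quad\forall x,y\in C.$$
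A mapping $T$ is a $\kappa$-strict pseudocontraction [2], $0<\kappa<1$, if $I-T$ is $\kappa$-inverse-strongly accretive. An operator $M:B\to2^B$ is accretive if $\|x-y\|\le\|x-y+t(x'-y')\|$ whenever $x'\in Mx$, $y'\in My$ and $t>0$. It is $m$-accretive if, in addition, each $I+tM$ is surjective.

Yuan [3] studied the problem of finding
$$x\in Fix(T)\cap(S+M)^{-1}(0),\tag{1.1}$$
where $T:C\to B$ is a strict pseudocontraction, $S:C\to B$ is inverse-strongly accretive and $M$ is $m$-accretive. Suppose that $B$ is uniformly convex and 2-uniformly smooth and that a solution exists. It is proved in [3] that, for suitable parameters,
$$x_{n+1}=P\Big((1-\alpha_n)(I+\lambda_nM)^{-1}(x_n-\lambda_nSx_n)+\alpha_n\big((1-\beta_n)x_n+\beta_nTx_n\big)\Big)\tag{1.2}$$
converges weakly to a solution, provided that $P$ is a sunny nonexpansive retraction onto $C$.

The retraction does not occur in (1.1). Its only task is to bring the iterate back to the set on which $S$ and $T$ can be evaluated, and a remark in [3] already considers removing it. One may therefore ask whether another mapping, or another algorithm, could handle more general sets.

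The answer is governed by the constant
$$\Lambda(C)=\inf\big\{L>0:\ \forall m\in B\ \ \exists c\in C\ \ \forall y\in C,\ \ \|c-y\|\le L\|m-y\|\big\}.\tag{1.3}$$
For $L=1$, the point $c$ is a best coapproximation to $m$ in the sense of [4, 5]. As an example, let $C$ be the plane $x_1+x_2+x_3=0$ in $\ell_4^3$, and let $y_1,y_2,y_3$ be the cyclic shifts of $(2,-1,-1)$. Symmetry and convexity give $\frac13\sum_i\|c-y_i\|^4\ge18$ for all $c\in C$. The point $m=(\frac13,\frac13,\frac13)$ has $\|m-y_i\|^4<15$ for each $i$. Hence $\Lambda(C)>1$.

We call a method *feasible* if it evaluates the operators, and returns its answer, only in their domain. It may otherwise be arbitrary, adaptive and randomized. We prove the following.

- For $k$-contractions $C^N\to\ell_p^N(B)$ with a fixed point, $1<p<\infty$, the best error factor that feasible methods can guarantee after $n$ evaluations, uniformly in $N$, is exactly $\min\{1,k\Lambda(C)\}^n$ (Theorem 3.1).
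- For $B$ as in [3] and $2\le p<\infty$, feasible methods solve (1.1) on $C^N$ to each fixed relative residual with boundedly many evaluations if and only if $C$ is a sunny nonexpansive retract. For every other $C$, some fixed relative residual requires exponentially many in $N$ (Theorem 3.2).
- If $B$ is 2-uniformly smooth and $C$ is not such a retract, then on $C$ itself the iteration (1.2) with constant weights can stall when $P$ is replaced by a metric projection or any Lipschitz retraction (Theorem 3.3).
- On the unit ball of $\ell_p^d$, $1<p<\infty$, $p\ne2$, the cost of feasible methods for $k$-contractions jumps from dimension-free to exponential at an explicit value of $k$ (Theorem 3.5).

For contractions of a whole Hilbert space, the exact complexity of reducing the residual is known [6]. For contractive self-mappings of the cube in $\ell_p$ norms, polynomially many evaluations suffice [7, 8]. A recent lower bound for nonexpansive self-mappings of the cube has order $d\log(1/\varepsilon)/\log d$ for polynomially small $\varepsilon$ [9]. The exponential bounds of [10] concern Lipschitz constants larger than one. We know of no earlier exponential lower bound for single-valued contractions in $\ell_p$ norms. Our hard instances are contractions of the whole space, so that the Picard iteration would solve them if it could leave the set.

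Several ingredients are classical. Outside Hilbert spaces, the centre of a set may leave its convex hull [11]. The link between such centres and nonexpansive retractions, and the type of convex duality used in Lemma 2.4, go back to Beauzamy and Maurey [12]; see also [13]. Hiding a solution at random and disclosing it one block at a time are standard devices in oracle complexity [14, 15].

Section 2 describes the model and collects the lemmas. Section 3 contains the main theorems and the application to the ball.

## 2. PRELIMINARIES

For $1<p<\infty$, we write $B_N=\ell_p^N(B)$ for $B^N$ with the norm $(\sum_i\|x_i\|^p)^{1/p}$.

Let $K$ be a closed convex subset of a Banach space. A *deterministic feasible method* on $K$ receives $x_0\in K$ and works in rounds. In each round it chooses points of $K$ and is told the values of the unknown operators there. At the end it returns a point $\hat x\in K$. Its choices are arbitrary functions of $x_0$ and the earlier answers. They may depend on $K$ and on the constants of the problem, and we extend them arbitrarily to answers that cannot occur. Unless rounds are mentioned, each round has one evaluation.

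A *randomized* method is a deterministic method drawn at random, independently of the instance, whose output on each instance is measurable. A method *achieves the factor* $\theta$ for $x_0$ and a contraction with fixed point $x^*\in K$ if
$$\|\hat x-x^*\|\le\theta\|x_0-x^*\|.$$

The first three lemmas are known.

**Lemma 2.1** ([16, 17]). *Let $B$ be 2-uniformly smooth. Then $j$ is uniformly continuous on bounded sets, and there is a constant $\Upsilon$, with $2\Upsilon^2\ge1$, such that*
$$\|x\|^2+2\langle y,j(x)\rangle\le\|x+y\|^2\le\|x\|^2+2\langle y,j(x)\rangle+2\Upsilon^2\|y\|^2,\quad\forall x,y\in B.$$

**Lemma 2.2** ([18, 19]). *If $B$ is uniformly convex and 2-uniformly smooth and $2\le p<\infty$, then $\ell_p(B)$ has the same two properties.*

**Lemma 2.3** ([20]). *Let $Z_1,\dots,Z_N$ be independent random variables with values in $[0,H]$. Then, for $t>0$,*
$$\mathbb P\Big(\sum_i(Z_i-\mathbb EZ_i)\le-Nt\Big)\le e^{-2Nt^2/H^2}.$$

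The next lemma gives the two sides of the constant (1.3).

**Lemma 2.4.** *Let $1<p<\infty$.*

(1) *We have $1\le\Lambda(C)\le2$, and there is a mapping $R:B\to C$ with $\|Rx-y\|\le\Lambda(C)\|x-y\|$ for all $x\in B$ and $y\in C$.*

(2) *If $0<L<\Lambda(C)$, there are $m\in B$, $c_0\in C$ and a random vector $\xi$ taking finitely many values in $C$ such that the numbers $a,b\ge0$ given by*
$$a^p=\mathbb E\|c_0-\xi\|^p=\min_{c\in C}\mathbb E\|c-\xi\|^p,\qquad b^p=\mathbb E\|m-\xi\|^p$$
*satisfy $a>Lb$.*

(3) *Let $z=(\xi_1,\dots,\xi_N)$ consist of independent copies of this $\xi$. For each $\eta\in(0,1)$ there is $\gamma_0>0$, independent of $N$, such that*
$$\mathbb P\big(\|x-z\|<(1-\eta)aN^{1/p}\big)\le e^{-\gamma_0N},\quad\forall x\in C^N.$$

*Proof.* (1) A point of $C$ nearest to $m$ satisfies (1.3) with $L=2$. If $m\in C$, the choice $y=m$ forces $c=m$, and a second point $y$ forces $L\ge1$. For fixed $m$, the sets of admissible $c$ for $L>\Lambda(C)$ are nonempty, nested and weakly compact. Choose $Rm$ in their intersection.

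(2) For some $m$, the weakly compact sets $\{c\in C:\|c-y\|\le L\|m-y\|\}$, $y\in C$, have empty intersection. So do finitely many of them, indexed by $y_1,\dots,y_s$. Put
$$f_i(c)=\|c-y_i\|^p-L^p\|m-y_i\|^p.$$
The function $\max_if_i$ is continuous, convex and coercive, so it attains a minimum $\delta>0$ on $C$. The convex set
$$\{u\in\mathbb R^s:\text{for some }c\in C,\ u_i\ge f_i(c)\text{ for all }i\}$$
is therefore disjoint from $(-\infty,\delta)^s$. Separation gives a probability vector $(w_i)$ with $\sum_iw_if_i\ge\delta$ on $C$. Let $\xi=y_i$ with probability $w_i$. A minimizer $c_0$ exists by reflexivity, and $a^p\ge L^pb^p+\delta$.

(3) Let $D=\max_i\|y_i-c_0\|$ and $Z_i=\min\{\|x_i-\xi_i\|,2D+a\}^p$. If $\|x_i-c_0\|\le D+a$, the truncation has no effect. Otherwise $Z_i\ge a^p$ surely. In both cases $\mathbb EZ_i\ge a^p$. Since $\|x-z\|^p\ge\sum_iZ_i$, Lemma 2.3 applies. $\square$

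The proof of the following lemma imitates the uniqueness argument for integral solutions of evolution equations [21]. It ends with the variational description of sunny nonexpansive retractions from [22].

**Lemma 2.5.** *Let $B$ be 2-uniformly smooth, and let $R:B\to C$ satisfy, for some $L_0>0$,*
$$\|Rx-x\|\le L_0\operatorname{dist}(x,C),\quad\forall x\in B.\tag{2.1}$$
*If $C$ is not a sunny nonexpansive retract of $B$, then there are $\delta_0>0$ and bounded sequences $\{u_i\}\subset B$, $\{y_i\}\subset C$ with*
$$\operatorname{dist}(u_i,C)\to0,\qquad\|Ru_i-y_i\|^2>\|u_i-y_i\|^2+\delta_0\operatorname{dist}(u_i,C).\tag{2.2}$$
*In particular, $\Lambda(C)=1$ if and only if $C$ is a sunny nonexpansive retract of $B$.*

*Proof.* Suppose that no such $\delta_0$ and sequences exist. We show that for every $m\in B$ there is $q\in C$ with
$$\langle m-q,j(q-y)\rangle\ge0,\quad\forall y\in C.\tag{2.3}$$
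We may assume $m\notin C$. Fix $c\in C$ and put $D=\|m-c\|$. Let $r\ge2D$ and $0<\delta\le D^2$, and let $\Omega$ be the closed ball with centre $c$ and radius $r$.

For $x\in C\cap\Omega$ and $0<t<\frac12$, set $x^+=R((1-t)x+tm)$. The argument of $R$ lies in $\Omega$, within $2rt$ of $x$. Thus $\|x^+-x\|\le2(1+L_0)rt$. Our supposition and Lemma 2.1 give, for all sufficiently small $t$,
$$\|x^+-y\|^2\le\|x-y\|^2+2t\langle m-x,j(x-y)\rangle+\delta t,\quad\forall x,y\in C\cap\Omega.\tag{2.4}$$
Fix such a $t$ with $2\Upsilon^2(4(1+L_0)rt)^2\le\delta t$.

Taking $y=c$ in (2.4), we get $\|x^+-c\|^2\le(1-t)\|x-c\|^2+2tD^2$. Hence the sequence $x_0=c$, $x_{n+1}=x_n^+$ stays within $2D$ of $c$. By (2.4) and the left inequality of Lemma 2.1,
$$2\langle x_{n+1}-x_n,j(x_n-x_l)\rangle\le2t\langle m-x_n,j(x_n-x_l)\rangle+\delta t.$$
Add the same inequality with $n$ and $l$ interchanged, and use the right inequality of Lemma 2.1. This yields
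$$\|x_{n+1}-x_{l+1}\|^2\le(1-2t)\|x_n-x_l\|^2+3\delta t.$$
Consequently $\|x_n-x_l\|^2\le4D^2(1-2t)^n+3\delta/2$ for $l\ge n$. Choose $n$ so that this is at most $2\delta$.

For each $y\in C\cap\Omega$, some $l\ge n$ satisfies $\langle m-x_l,j(x_l-y)\rangle\ge-\delta$. Otherwise (2.4) would decrease $\|x_l-y\|^2$ by $\delta t$ at every step. Since $j$ is uniformly continuous on bounded sets, $x_n$ satisfies (2.3) on $C\cap\Omega$ up to an error that tends to zero with $\delta$.

We can therefore find $q_i\in C$, with $\|q_i-c\|\le2D$, such that
$$\langle m-q_i,j(q_i-y)\rangle\ge-1/i\quad\text{for all }y\in C\text{ with }\|y-c\|\le2D+i.$$
Testing $q_i$ and $q_l$ against each other gives $\|q_i-q_l\|^2\le1/i+1/l$. The limit $q$ satisfies (2.3).

If $q,q'$ solve (2.3) for $m,m'$, then $\|q-q'\|^2\le\langle m-m',j(q-q')\rangle$. Thus $q$ is unique and $m\mapsto q$ is a nonexpansive retraction. It is sunny because $q$ also solves (2.3) for every point of the ray from $q$ through $m$. This proves the first assertion.

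If $\Lambda(C)=1$, the mapping of Lemma 2.4(1) satisfies (2.1) with $L_0=2$ and cannot satisfy (2.2). The converse is immediate. $\square$

**Lemma 2.6.** *Let $K$ be a closed convex subset of a Banach space $E$. Let $x_0\in K$, $m\in E$, $r>0$ and $k,\theta\in(0,1)$. Let $z$ be a random vector with finitely many values such that $\mathbb P(\|x-z\|<r)\le\delta$ for every $x\in K$. Suppose that the event*
$$G=\{z\in K,\ \|m-z\|\le kr,\ \theta\|x_0-z\|<r\}$$
*has probability at least $\frac12$. Then, for every randomized feasible method with $Q$ evaluations, there is a $k$-contraction of $E$ with fixed point in $K$ for which the method, started at $x_0$, achieves the factor $\theta$ with probability at most $2(Q+1)\delta$.*

*Proof.* Define
$$T_zx=z+\min\{1,\|x-z\|/r\}(m-z).$$
On $G$, this is a $k$-contraction with fixed point $z\in K$.

Run a deterministic method with every answer equal to $m$. Its $Q$ evaluation points and its output do not depend on $z$. Outside an event of probability at most $(Q+1)\delta$, all are at distance at least $r$ from $z$. In that case the run on $T_z$ is the same, and on $G$ it does not achieve the factor $\theta$.

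Thus the probability that $G$ holds and the factor is achieved is at most $(Q+1)\delta$. Average over the randomness of the method and divide by $\mathbb P(G)$. Some value of $z$ in $G$ has the stated property. $\square$

## 3. MAIN RESULTS

**Theorem 3.1.** *Let $C$ be a closed convex subset, with at least two points, of a reflexive Banach space $B$. Let $1<p<\infty$, $0<k<1$ and $\rho_*=\min\{1,k\Lambda(C)\}$.*

(1) *For all $n$ and $N$, some deterministic feasible method on $C^N$ with $n$ evaluations achieves the factor $\rho_*^n$ for every $x_0\in C^N$ and every $k$-contraction $C^N\to B_N$ with a fixed point.*

(2) *Let $n\ge1$ and $0<\theta<\rho_*^n$. There is $\gamma>0$ such that the following holds for all large $N$. For every randomized feasible method on $C^N$ with $n$ rounds of at most $e^{\gamma N}$ evaluations each, there are $x_0\in C^N$ and a $k$-contraction of $B_N$, with fixed point in $C^N$, for which the factor $\theta$ is achieved with probability at most $e^{-\gamma N}$.*

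(3) *If $k\Lambda(C)>1$ and $0<\theta<1$, the conclusion of (2) holds for methods with $e^{\gamma N}$ evaluations in any number of rounds.*

*Proof.* We proceed in four steps.

**Step 1.** Proof of (1).

If $k\Lambda(C)\ge1$, return $x_0$. Otherwise apply the mapping $R$ of Lemma 2.4(1) in each coordinate and put $x_{i+1}=RTx_i$. Then
$$\|x_{i+1}-x^*\|\le\Lambda(C)\|Tx_i-x^*\|\le k\Lambda(C)\|x_i-x^*\|.$$

**Step 2.** Proof of (3).

Apply Lemma 2.4(2) with $L=1/k$. Choose $\eta\in(0,1)$ with $b<k(1-\eta)a$ and $\theta<1-\eta$. We use Lemma 2.6 with
$$z=(\xi_1,\dots,\xi_N),\qquad x_0=(c_0,\dots,c_0),\qquad r=(1-\eta)aN^{1/p},$$
and with $(m,\dots,m)$ in the role of $m$. The law of large numbers gives $\mathbb P(G)\to1$, and Lemma 2.4(3) allows $\delta=e^{-\gamma_0N}$. Take $\gamma=\gamma_0/3$.

**Step 3.** Construction of the instances for (2).

Choose $\rho\in(0,\rho_*)$ with $\rho^n>\theta$. Lemma 2.4(2), with $L=\rho/k$, gives $m,c_0,\xi$ with $\rho b<ka$. For $s\ge n$, put
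$$w_i=\rho^{pi}\Big/\sum_{l=0}^s\rho^{pl},\quad0\le i\le s.$$
As $s\to\infty$, $\sum_{i=n}^sw_i\to\rho^{pn}$. Fix $s$, and then $\eta\in(0,1)$, such that
$$(1-\eta)^p\sum_{i=n}^sw_i>\theta^p,\qquad\rho b<k(1-\eta)a.\tag{3.1}$$

Split the $N$ coordinates into blocks of sizes $N_0,\dots,N_s$ with $N_i/N\to w_i$. Write $x^i$ for the $i$th block of $x$, and $m^i$ for the constant block $(m,\dots,m)$ of length $N_i$. Define $z$ and $x_0$ by the formulas of Step 2, and put $r_i=(1-\eta)aN_i^{1/p}$. Define $T_z:B_N\to B_N$ by
$$(T_zx)^0=z^0,\qquad(T_zx)^i=z^i+\min\Big\{1,\frac{\|x^{i-1}-z^{i-1}\|}{r_{i-1}}\Big\}(m^i-z^i),\quad1\le i\le s.$$
Then $T_zz=z\in C^N$. Let $G$ be the event
$$\|m^i-z^i\|\le kr_{i-1}\quad(1\le i\le s),\qquad\theta^p\|x_0-z\|^p<\sum_{i=n}^sr_i^p.\tag{3.2}$$

As $N\to\infty$, we have, in probability,
$$\frac{\|m^i-z^i\|}{r_{i-1}}\to\frac{\rho b}{(1-\eta)a},\qquad\frac{\|x_0-z\|^p}{N}\to a^p.$$
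By (3.1), $\mathbb P(G)\to1$. On $G$,
$$\|T_zx-T_zy\|^p\le k^p\sum_{i=1}^s\|x^{i-1}-y^{i-1}\|^p\le k^p\|x-y\|^p,$$
so $T_z$ is a $k$-contraction.

**Step 4.** Each round discloses at most one block.

Fix a deterministic method with $n$ rounds of $Q$ evaluations. Consider an auxiliary run in which the answer at $x$ in round $t$ has blocks $(T_zx)^i$ for $i<t$ and $m^i$ for $i\ge t$. Regard the output as the only point of round $n+1$.

By induction, the points of round $t$ depend only on $z^0,\dots,z^{t-2}$. They are therefore independent of $z^i$ for $i\ge t-1$. For each such point $x$ and each such $i$, Lemma 2.4(3) gives, for large $N$,
$$\mathbb P(\|x^i-z^i\|<r_i)\le e^{-\gamma_0N_i}\le e^{-\gamma_0w_sN/2}.$$
There are at most $(nQ+1)(s+1)$ of these events.

Suppose that none of them occurs. Then $(T_zx)^i=m^i$ for every point $x$ of round $t$ and every $i\ge t$. Hence the auxiliary run is the true run on $T_z$, and
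$$\|\hat x-z\|^p\ge\sum_{i=n}^sr_i^p.$$
By (3.2), the factor $\theta$ is not achieved on $G$.

Averaging as in Lemma 2.6, we find for every randomized method a value of $z$ in $G$ for which the factor is achieved with probability at most
$$2(nQ+1)(s+1)e^{-\gamma_0w_sN/2}.$$
The choice $\gamma=\gamma_0w_s/5$ proves (2). $\square$

We now return to problem (1.1). If $W$ is a $k$-contraction on a smooth space with fixed point $x^*$, and $A=h(I-W)$ with $h>0$, then $A$ is $2h$-Lipschitz and
$$\begin{aligned}\langle Ax-Ay,j(x-y)\rangle&\ge h(1-k)\|x-y\|^2\ge\frac{1-k}{4h}\|Ax-Ay\|^2,\\ \|Ax\|&\ge h(1-k)\|x-x^*\|.\end{aligned}\tag{3.3}$$

Let $B$ be uniformly convex and 2-uniformly smooth, and fix $2\le p<\infty$, $\alpha>0$ and $\kappa\in(0,1)$. Let $\Upsilon_p$ be the constant of Lemma 2.1 for $\ell_p(B)$. It serves for every $B_N$. Put $\lambda=\alpha/(2\Upsilon_p^2)$.

An *instance* on $C^N$ consists of an $\alpha$-inverse-strongly accretive $S:C^N\to B_N$, an $m$-accretive $M$ on $B_N$ and a $\kappa$-strict pseudocontraction $T:C^N\to B_N$ for which the solution set $Z$ of (1.1) is nonempty. The method knows $M$, and an evaluation at $x$ returns $Sx$ and $Tx$. Put
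$$\operatorname{res}(x)=\|x-Tx\|+\|x-(I+\lambda M)^{-1}(x-\lambda Sx)\|.$$
Let $\mathcal Q(N,\varepsilon)$ be the least number of evaluations with which a randomized feasible method obtains
$$\operatorname{res}(\hat x)\le\varepsilon\operatorname{dist}(x_0,Z)$$
with probability at least $\frac12$, for every instance and every $x_0\in C^N$.

**Theorem 3.2.** *Let $C$ be a closed convex subset, with at least two points, of a uniformly convex and 2-uniformly smooth Banach space $B$. Let $2\le p<\infty$, $\alpha>0$ and $\kappa\in(0,1)$.*

(1) *If $C$ is a sunny nonexpansive retract of $B$, then $\sup_N\mathcal Q(N,\varepsilon)<\infty$ for every $\varepsilon>0$. The best iterate of (1.2), with suitable constant parameters, gives such a bound.*

(2) *Otherwise there are $\varepsilon,\gamma>0$ such that $\mathcal Q(N,\varepsilon)\ge e^{\gamma N}$ for all large $N$. This remains true for the instances with $M=0$ and $S=0$, and for those with $M=0$ and $T=I$.*

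*Proof.* (1) This is a quantitative reading of the estimates in [3]. We may assume $\varepsilon\le1$ and $x_0\notin Z$. Run (1.2) with the coordinatewise retraction and with $\alpha_n=\frac12$, $\lambda_n=\lambda$ and $\beta_n=\beta:=\kappa/(2\Upsilon_p^2)$. Fix $x^*\in Z$ and put
$$d_n=\|x_n-x^*\|,\qquad y_n=(1-\beta)x_n+\beta Tx_n,$$
$$u_n=x_n-x^*-\lambda(Sx_n-Sx^*),\qquad v_n=(I+\lambda M)^{-1}(x_n-\lambda Sx_n)-x^*.$$
Lemma 2.1 gives
$$\|y_n-x^*\|^2\le d_n^2-\beta\kappa\|x_n-Tx_n\|^2,\qquad\|u_n\|^2\le d_n^2-\lambda\alpha\|Sx_n-Sx^*\|^2.$$
The accretivity of $M$ gives $\|v_n\|\le\|u_n\|$ and $\|v_n\|\le\frac12\|u_n+v_n\|$. Since $2d_{n+1}^2\le\|v_n\|^2+\|y_n-x^*\|^2$, we obtain
$$\beta\kappa\|x_n-Tx_n\|^2+\lambda\alpha\|Sx_n-Sx^*\|^2+\big(\|u_n\|^2-\|v_n\|^2\big)\le2(d_n^2-d_{n+1}^2).\tag{3.4}$$
Given $Q$, choose $n<Q$ for which the right side is at most $2d_0^2/Q$.

Let $\delta>0$ be the modulus of convexity of $\ell_p(B)$ at $\varepsilon/2$. If $\|u_n-v_n\|\ge\varepsilon d_0/2$, then $\varepsilon d_0/4\le\|u_n\|\le d_0$ and $\|v_n\|\le(1-\delta)\|u_n\|$. This gives $\|u_n\|^2-\|v_n\|^2\ge\delta\varepsilon^2d_0^2/16$, which contradicts (3.4) if $Q>32/(\delta\varepsilon^2)$. For such $Q$,
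$$\begin{aligned}\operatorname{res}(x_n)&\le\|x_n-Tx_n\|+\lambda\|Sx_n-Sx^*\|+\|u_n-v_n\|\\&\le\Big(\sqrt{\tfrac2{\beta\kappa Q}}+\sqrt{\tfrac{2\lambda}{\alpha Q}}+\tfrac\varepsilon2\Big)d_0.\end{aligned}$$
This is at most $\varepsilon d_0$ for a value of $Q$ independent of $N$, the instance and $x^*$. Return the iterate with the smallest residual among the first $Q$, and take the infimum over $x^*\in Z$.

(2) By Lemma 2.5, $\Lambda(C)>1$. Fix $k\in(1/\Lambda(C),1)$ and $h=(1-k)/(4\max\{1,\alpha\})$. Let $W$ be a $k$-contraction of $B_N$ with fixed point $x^*\in C^N$, and put $A=h(I-W)$.

By (3.3), both $(S,M,T)=(0,0,I-A)$ and $(S,M,T)=(A,0,I)$ are instances with $Z=\{x^*\}$. In both,
$$\operatorname{res}(x)\ge2\varepsilon\|x-x^*\|,\qquad\varepsilon:=\tfrac12\min\{1,\lambda\}h(1-k).$$
One evaluation of either instance costs one evaluation of $W$. A method that reaches the relative residual $\varepsilon$ therefore achieves the factor $\frac12$ for $W$. Theorem 3.1(3) completes the proof. $\square$

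A lower bound for all methods must let the dimension grow. Indeed, a $k$-contraction satisfies
$$(1-k)\|x-x^*\|\le\|x-Tx\|\le(1+k)\|x-x^*\|.$$
In dimension $d$, one can evaluate $T$ on a fine net of the feasible points within $\|x_0-Tx_0\|/(1-k)$ of $x_0$ and return the point of smallest residual. This achieves any fixed factor with $e^{O(d)}$ evaluations. In particular, the exponential order in Theorem 3.1(3) is correct when $B$ is finite-dimensional.

For the iteration (1.2), however, the obstruction already appears on $C$ itself. Note that metric projections and all Lipschitz retractions satisfy (2.1).

**Theorem 3.3.** *Let $B$ be 2-uniformly smooth, and suppose that $C$ is not a sunny nonexpansive retract of $B$. Let $R:B\to C$ satisfy (2.1), and let $\kappa,\bar\alpha,\bar\beta\in(0,1)$. Then there are an affine $\kappa$-strict pseudocontraction $T$ with a fixed point in $C$ and a point $x_0\in C\setminus Fix(T)$ with the following property. The iteration (1.2), with $P=R$, $S=0$, $M=0$, $\alpha_n=\bar\alpha$ and $\beta_n=\bar\beta$, satisfies $x_n=x_0$ for all $n$.*

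*Proof.* Take the sequences in (2.2). Then $Ru_i\ne u_i$, and we put
$$s_i=\|Ru_i-u_i\|,\qquad v_i=(Ru_i-u_i)/s_i,\qquad e_i=Ru_i-y_i.$$
By (2.1), $s_i\to0$ and $\{e_i\}$ is bounded. Lemma 2.1, (2.1) and (2.2) give
$$2s_i\langle v_i,j(e_i)\rangle\ge\|e_i\|^2-\|u_i-y_i\|^2>\delta_0s_i/L_0.$$
In particular, $e_i\ne0$. With $\sigma=\delta_0/(2L_0)$ and $\tau=\sigma/(2\Upsilon^2)$, it follows that
$$\|e_i-\tau v_i\|^2\le\|e_i\|^2-\tau\sigma\le k^2\|e_i\|^2$$
for some $k\in(0,1)$ independent of $i$.

Fix $i$ so large that $h:=s_i/(\bar\alpha\bar\beta\tau)\le(1-k)/4$, and define
$$Wx=y_i+\frac{\langle x-y_i,j(e_i)\rangle}{\|e_i\|^2}(e_i-\tau v_i),\qquad T=I-h(I-W).$$
The mapping $W$ is a $k$-contraction. By (3.3), $T$ is a $\kappa$-strict pseudocontraction whose only fixed point is $y_i$. For $x_0=Ru_i\ne y_i$, we have $x_0-Tx_0=h\tau v_i$. Hence
$$x_1=R\big(x_0-\bar\alpha\bar\beta(x_0-Tx_0)\big)=R(Ru_i-s_iv_i)=Ru_i=x_0.\qquad\square$$

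We close with an application to Lebesgue spaces. It rests on the following constant of Franchetti.

**Lemma 3.4** ([23, 24]). *Let $1<p<\infty$ and $1/p+1/q=1$. The least constant $F_p$ such that $\|Y-\mathbb EY\|_p\le F_p\|Y\|_p$ for all real random variables $Y\in L^p$ is*
$$F_p=\max_{0\le t\le1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q}.$$
*It exceeds $1$ when $p\ne2$, and $F_4=(1+2/\sqrt3)^{1/4}$.*

**Theorem 3.5.** *Let $1<p<\infty$, $p\ne2$, and $0<k<1$.*

(1) *Let $k<1/F_p$, and let $K$ be a nonempty closed convex subset of a real space $L^p(\mu)$. Some deterministic feasible method on $K$ with $n$ evaluations achieves the factor $(kF_p)^n$ for every starting point and every $k$-contraction $K\to L^p(\mu)$ with a fixed point.*

(2) *Let $k>1/F_p$ and $0<\theta<1$. There is $\gamma>0$ such that the following holds for all large $d$. For every randomized feasible method on the closed unit ball of $\ell_p^d$ with at most $e^{\gamma d}$ evaluations, there are a starting point and a $k$-contraction of $\ell_p^d$, with fixed point in the ball, for which the factor $\theta$ is achieved with probability at most $e^{-\gamma d}$.*

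*Proof.* (1) We may assume that $K$ has at least two points. Let $0<L<\Lambda(K)$, and take $m$ and $\xi$ from Lemma 2.4(2). Since $\mathbb E\xi\in K$, applying Lemma 3.4 pointwise to $\xi-m$ and integrating gives
$$a^p\le\mathbb E\|\xi-\mathbb E\xi\|^p\le F_p^p\,\mathbb E\|\xi-m\|^p=F_p^pb^p.$$
As $a>Lb$, we get $L<F_p$. Thus $\Lambda(K)\le F_p$, and Theorem 3.1(1) applies with $N=1$.

(2) We use the isometric normalization $\|x\|^p=\frac1d\sum_i|x_i|^p$ and write $\mathbf1=(1,\dots,1)$.

By Lemma 3.4 and the density of simple functions, there is a finitely valued $Y$ with $k\|Y-\mathbb EY\|_p>\|Y\|_p$. Then $\mathbb EY\ne0$, and after a change of sign $\mathbb EY<0$. Choose $\nu\in(0,-\mathbb EY)$ so close to $-\mathbb EY$ that $\zeta=Y+\nu$ satisfies
$$\mathbb E\zeta<0,\qquad\|\zeta-\nu\|_p<k\|\zeta\|_p.$$
The convex function $t\mapsto\|\zeta-t\|_p$ is smaller at $\nu>0$ than at $0$. It is therefore at least $\|\zeta\|_p$ for $t\le0$.

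Since $\mathbb E\zeta<0$, we can fix a small $\tau>0$ such that $\xi=1+\tau\zeta$ satisfies $|\xi|\le2$ and $\mathbb E|\xi|^p<1$. Put $a=\tau\|\zeta\|_p$ and $b=\tau\|\zeta-\nu\|_p$. Then $b<ka$ and
$$\mathbb E|t-\xi|^p\ge a^p,\quad\forall t\le1.\tag{3.5}$$

Choose $r$ with $\max\{b/k,\theta a\}<r<a$. Let $z$ have independent coordinates distributed as $\xi$, and put $x_0=\mathbf1$ and $m=(1+\tau\nu)\mathbf1$. As $d\to\infty$, we have, in probability,
$$\|z\|^p\to\mathbb E|\xi|^p<1,\qquad\|m-z\|\to b,\qquad\|x_0-z\|\to a.$$
So the event $G$ of Lemma 2.6 has probability tending to one.

Let $x$ be in the unit ball, and obtain $x'$ by truncating its coordinates to $[-2,2]$. Then $\|x'-z\|\le\|x-z\|$. Moreover, $x'$ lies in the unit ball, so the mean of its coordinates is at most one. Jensen's inequality and (3.5) give $\mathbb E\|x'-z\|^p\ge a^p$. By Lemma 2.3,
$$\mathbb P(\|x-z\|<r)\le\exp\big(-2d(a^p-r^p)^2/4^{2p}\big).$$
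Lemma 2.6 now gives the conclusion. $\square$

For example, $0.82<1/F_4<0.83$. On the unit ball of $\ell_4^d$, a number of feasible evaluations independent of $d$ halves the error for all $0.82$-contractions with a fixed point in the ball. For $0.83$-contractions, a reduction by one percent needs exponentially many. The borderline value $k=1/F_p$ on the ball is not treated here.

**Corollary 3.6.** *Let $E$ be $\ell_p$ or $L^p[0,1]$, where $1<p<\infty$ and $p\ne2$. Let $1/F_p<k<1$ and $0<\theta<1$. No randomized feasible method on the closed unit ball of $E$ with a fixed finite number of evaluations achieves the factor $\theta$, with probability at least $\frac12$, for all starting points and all $k$-contractions with a fixed point in the ball.*

*Proof.* For each $d$, there is a norm-one projection $\Pi$ of $E$ onto an isometric copy of $\ell_p^d$. Given a $k$-contraction $T$ of this copy, run the method on $T\Pi$ and return $\Pi\hat x$. This is a feasible method on the ball of $\ell_p^d$ with the same number of evaluations and no larger error. For large $d$, this contradicts Theorem 3.5(2). $\square$

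## REFERENCES

[1] R.E. Bruck, A characterization of Hilbert space, Proc. Amer. Math. Soc. 43 (1974), 173-175.

[2] F.E. Browder, W.V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, J. Math. Anal. Appl. 20 (1967), 197-228.

[3] H. Yuan, A splitting algorithm in a uniformly convex and 2-uniformly smooth Banach space, J. Nonlinear Funct. Anal. (2018).

[4] C. Franchetti, M. Furi, Some characteristic properties of real Hilbert spaces, Rev. Roumaine Math. Pures Appl. 17 (1972), 1045-1048.

[5] P.L. Papini, I. Singer, Best coapproximation in normed linear spaces, Monatsh. Math. 88 (1979), 27-44.

[6] J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, Proceedings of ICML, 2022.

[7] X. Chen, Y. Li, M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, Proceedings of STOC, 2024.

[8] S. Haslebacher, J. Lill, P. Schnider, S. Weber, Query-efficient fixpoints of $\ell_p$-contractions, Proceedings of FOCS, 2025.

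[9] Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps, preprint, arXiv:2612.31196 (2026).

[10] M.D. Hirsch, C.H. Papadimitriou, S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989), 379-416.

[11] V. Klee, Circumspheres and inner products, Math. Scand. 8 (1960), 363-370.

[12] B. Beauzamy, B. Maurey, Points minimaux et ensembles optimaux dans les espaces de Banach, J. Funct. Anal. 24 (1977), 107-139.

[13] W. Davis, P. Enflo, Contractive projections on $\ell_p$ spaces, in: Analysis at Urbana I, London Math. Soc. Lecture Note Ser. 137, Cambridge University Press, 1989, 151-161.

[14] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[15] A. Nemirovski, On parallel complexity of nonsmooth convex optimization, J. Complexity 10 (1994), 451-463.

[16] H.K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991), 1127-1138.

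[17] I. Cioranescu, Geometry of Banach Spaces, Duality Mappings and Nonlinear Problems, Kluwer, Dordrecht, 1990.

[18] M.M. Day, Some more uniformly convex spaces, Bull. Amer. Math. Soc. 47 (1941), 504-507.

[19] T. Figiel, On the moduli of convexity and smoothness, Studia Math. 56 (1976), 121-155.

[20] W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963), 13-30.

[21] V. Barbu, Nonlinear Semigroups and Differential Equations in Banach Spaces, Noordhoff, 1976.

[22] R.E. Bruck, Nonexpansive projections on subsets of Banach spaces, Pacific J. Math. 47 (1973), 341-355.

[23] C. Franchetti, The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant, Boll. Un. Mat. Ital. B (7) 4 (1990), 803-821.

[24] E. Shargorodsky, T. Sharia, Sharp estimates for conditionally centered moments and for compact operators on $L^p$ spaces, Math. Nachr. 296 (2023), 368-381.
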